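# A Short Proof of the Oracle Inequalities for Corrupted Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin and Li [J. Comput. Math., 43 (2025), 461–492] gave oracle inequalities for recovering a sparse signal $x_0\in\mathbb R^n$ and a sparse corruption $f_0\in\mathbb R^m$ from $b=Ax_0+f_0+e$, where $A$ and $e$ are Gaussian. We give a short, self-contained proof. One deterministic estimate covers the extended Dantzig selector and the extended Lasso, for sparse and for approximately sparse signals. No $\ell_0$-penalized estimator, prior recovery theorem or quotient property is needed. For a fixed balance parameter $\lambda$, the constant is $\mathcal O(\log(n+m))$, as they assert. Examples show that this constant must depend on $\lambda$, and that a maximum in their Lasso parameter must in general be a minimum.

*Mathematics subject classification:* 94A12, 62G05, 90C25.

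*Key words:* Corrupted compressed sensing, Oracle inequality, Extended Dantzig selector, Extended Lasso.

## 1. Introduction

### 1.1. Corrupted compressed sensing problem

Corrupted compressed sensing asks for a sparse signal from few linear measurements, some of which contain gross errors. The observations are

$$b=Ax_0+f_0+e=\Phi h_0+e,\qquad \Phi=[A,I],\quad h_0=[x_0;f_0]\in\mathbb R^N,\quad N=n+m.\tag{1.1}$$

Throughout, $A\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries, and $e\sim\mathcal N(0,\sigma^2I_m)$ is independent of $A$.

Laska *et al.* [10] proved a restricted isometry property for $\Phi$. Li *et al.* [11] introduced the extended Dantzig selector

$$\min_{x,f}\ \|x\|_1+\lambda\|f\|_1\quad\text{s.t.}\quad\|\Phi^\top(Ax+f-b)\|_\infty\le\eta_*,\tag{1.2}$$

and Nguyen and Tran [13] studied the extended Lasso

$$\min_{x,f}\ \frac1{2\rho_*}\|b-Ax-f\|_2^2+\|x\|_1+\lambda\|f\|_1.\tag{1.3}$$

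### 1.2. Oracle inequalities

An oracle inequality compares an estimator with an ideal procedure that knows which coordinates exceed the noise level. The main theorem of Yin and Li [17, Theorem 2.1] bounds the squared error of (1.2) by a logarithmic multiple of

$$R=\sum_{i=1}^n\min\{|x_0(i)|^2,\sigma^2\}+\sum_{j=1}^m\min\{|\lambda f_0(j)|^2,\sigma^2\}.$$

The natural approach is to compare the solution with the vector of large coordinates of $h_0$. The obstacle is that this vector need not satisfy the constraint.

For uncorrupted measurements, Candès and Tao [5] restored feasibility by adding a correction of small $\ell_1$-norm. They constructed it in an appendix, by an iteration that uses restricted isometry. Cai *et al.* [3] worked under mutual incoherence, and Koltchinskii [9] gave other proofs for random designs. Bickel *et al.* [2] used the fact that a Lasso solution satisfies the Dantzig constraint. Their oracle inequality for the Dantzig selector concerns prediction and requires a weak sparsity assumption. For the Lasso itself, see also [18, 19].

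Candès and Plan [4] compared the solution with the minimizer of a nonconvex penalized problem, and then applied a separate recovery theorem. For signals without exact structure, they added a version of the quotient property of Wojtaszczyk [16]. Yin and Li follow this route. They import the recovery theorem from [11], and distinguish nine cases for approximately sparse signals.

### 1.3. Our contributions

Our proof is closest to that of Candès and Tao, whose idea of truncating and then correcting we keep. Two observations make it short.

(i) The correction can be taken to be a Lasso fit to the discarded part of the data. Its two required properties are immediate and hold for every matrix (Lemma 2.3). The oracle inequality then follows from the triangle and Hölder inequalities.

(ii) Since $\Phi$ contains $I$, any residual $y$ equals $\Phi[0;y]$. This identity replaces the quotient property and the nine cases.

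The individual tools are standard, and we credit them where they occur. The contribution is their combination. The proofs of the theorems quote only scalar tail bounds and the volume bound for nets.

The statements in [17] need three qualifications, each shown to be necessary in Section 4:

- The constant in $\mathcal O(\log N)$ depends on $\lambda$.
- For general $\lambda$, the Lasso parameter must contain $\min\{1,\lambda\}$ in place of $\max\{1,\lambda\}$.
- The approximately sparse case needs the sample size condition that is stated in [17, Section 1.3] but omitted from [17, Theorems 3.1 and 3.2].

### 1.4. Organization and notations

Section 2 treats sparse signals and Section 3 treats approximately sparse signals. Section 4 contains the examples, which are not used in the proofs. Section 5 concludes.

We write $h_S$ for the vector equal to $h$ on $S$ and zero elsewhere. Put $\Lambda=\max\{\lambda,1/\lambda\}$. For $h=[x;f]$, define weights $w_i$ by

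$$\|h\|_w=\sum_{i=1}^Nw_i|h(i)|=\frac{\|x\|_1+\lambda\|f\|_1}{\min\{1,\lambda\}},\qquad\text{and set}\qquad w(S)=\Big(\sum_{i\in S}w_i^2\Big)^{1/2}.$$

One block has weight $1$ and the other has weight $\Lambda$, so $\|h\|_1\le\|h\|_w\le\Lambda\|h\|_1$.

## 2. Oracle Inequalities for Sparse Signals

As in [17], let $s,t\ge1$ be integers with $k:=s+t\le m\le n$, and let $c_1,c_2\ge1$. We assume

$$m\ge K_1k\log\frac Nk,\qquad \frac1{c_1}\sqrt{\frac st}\le\lambda\le c_2\sqrt{\frac st},\qquad \eta_*=2\kappa\sigma\sqrt{\log N},\tag{2.1}$$

where $1/\sqrt2<\kappa<2$. The positive constants $K_1,K_2,C$ depend only on $c_1,c_2,\kappa$. In the range $\sqrt2<\kappa<2$ used in [17], they can be chosen independently of $\kappa$.

**Theorem 2.1.** *Assume* (1.1) *and* (2.1)*. With probability at least*

$$1-\frac1{\sqrt{\pi\log N}}-\exp(-K_2m),\tag{2.2}$$

*for all $s$-sparse $x_0$ and all $t$-sparse $f_0$, every solution of* (1.2) *satisfies*

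$$\|\hat x-x_0\|_2^2+\|\hat f-f_0\|_2^2\le C_1R,\qquad C_1=C\Lambda^2(\Lambda+\log N).\tag{2.3}$$

**Theorem 2.2.** *Under the same assumptions and on the same event, every solution of* (1.3) *with $\rho_*=\eta_*/\min\{1,\lambda\}$ satisfies* (2.3).

**Remark 2.1.** In [17] the constant is written $C_1=\mathcal O(\log N)$, with no mention of $\lambda$. This cannot hold uniformly in $\lambda$ (Example 4.1). The proof there discards a factor $\lambda^{-2}$. It also applies the recovery theorem at sparsity levels whose ratio need not match $\lambda^2$. For fixed $\lambda$ and large $N$, the order $\Lambda^2\log N$ in Theorem 2.1 is optimal (Example 4.2).

**Remark 2.2.** The parameter printed in [17, Theorem 2.2] is $\eta_*/\max\{1,\lambda\}$. This is our $\rho_*$ with $\kappa$ replaced by $\kappa/\Lambda$. Hence Theorem 2.2 also covers the printed parameter when $\Lambda<\sqrt2\kappa$. When $\Lambda>\sqrt2\kappa$, the printed statement fails for every constant (Example 4.3).

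### 2.1. Auxiliary results for sparse signal recovery

Define $\beta\in(0,1)$ and $\eta$ by

$$(1+\beta)^2=\sqrt2\,\kappa,\qquad \eta=(1+\beta)\sigma\sqrt{2\log N}.$$

Then $\eta_*=\eta+\beta\eta\le2\eta$. The part $\eta$ will cover the noise, and the part $\beta\eta$ will cover the truncation. If $\kappa>\sqrt2$, then $\beta>2/5$.

We use the following textbook bounds [15, Chapter 2], where $Z\sim\mathcal N(0,1)$, $\tau>0$ and $0<\epsilon<1$:

$$\mathbb P(|Z|>\tau)\le\min\Big\{2,\frac{\sqrt{2/\pi}}{\tau}\Big\}\exp\Big(-\frac{\tau^2}2\Big),\qquad \mathbb P\Big(\Big|\frac{\chi_m^2}m-1\Big|>\epsilon\Big)\le2\exp\Big(-\frac{m\epsilon^2}8\Big).$$

We also use that the unit ball of $\mathbb R^q$ contains a $1/2$-net with at most $5^q$ points [15, Chapter 5].

**Lemma 2.1.** *We have $\|\Phi^\top e\|_\infty\le\eta$ with probability at least $1-1/\sqrt{\pi\log N}-2\exp(-\beta^2m/8)$.*

*Proof.* Outside an event of probability at most $2\exp(-\beta^2m/8)$, we have $\|e\|_2^2\le(1+\beta)\sigma^2m$. Conditionally on such an $e$, each entry of $A^\top e$ is centered normal with standard deviation at most $(1+\beta)\sigma$. The same holds unconditionally for each entry of $e$. Such a variable exceeds $\eta$ in modulus with probability at most $1/(N\sqrt{\pi\log N})$. Sum over the $N$ entries. □

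The next lemma is the usual net argument [1, 10], combined with the decomposition into sparse vectors used in [14]. Related bounds for $[A,I]$ appear in [6, 13].

**Lemma 2.2.** *Let $a=2^{-16}$. Each fixed $v\in\mathbb R^N$ satisfies*

$$\big|\|\Phi v\|_2^2-\|v\|_2^2\big|\le\tfrac1{32}\|v\|_2^2\tag{2.4}$$

*with probability at least $1-4\exp(-2am)$. If $1\le q\le N$ is an integer with $2q\log(14N/q)\le am$, then with probability at least $1-8\exp(-am)$,*

$$\tfrac12\|v\|_2^2\le\|\Phi v\|_2^2\le\tfrac32\|v\|_2^2\qquad\text{for all $v$ with }\|v\|_1\le\sqrt q\,\|v\|_2.\tag{2.5}$$

*Proof.* For a unit vector $v=[x;f]$, the variable $\|\Phi v\|_2^2-1$ is distributed as

$$\|x\|_2^2\Big(\frac{\|\xi\|_2^2}m-1\Big)+\frac{2\|x\|_2}{\sqrt m}\langle\xi,f\rangle,\qquad\xi\sim\mathcal N(0,I_m).$$

The second term is centered normal with variance at most $1/m$. Each term exceeds $1/64$ in modulus with probability at most $2\exp(-2am)$. This proves (2.4).

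Take a $1/2$-net in the unit ball of each $q$-dimensional coordinate subspace, and let $P$ be their union. Then $|P|^2\le(14N/q)^{2q}\le\exp(am)$. With probability at least $1-8\exp(-am)$, (2.4) holds for all $p\pm p'$ with $p,p'\in P$. For $E=\Phi^\top\Phi-I$, polarization then gives $|\langle p,Ep'\rangle|\le1/32$.

Let $\|v\|_1\le\sqrt q\|v\|_2$. Split $v$ into blocks $v_1,v_2,\dots$ of $q$ coordinates in order of decreasing modulus, the last block possibly shorter. Since $\|v_{l+1}\|_2\le\|v_l\|_1/\sqrt q$, we have $\sum_l\|v_l\|_2\le2\|v\|_2$. Repeated approximation by net points gives $v_l=\|v_l\|_2\sum_{j\ge0}2^{-j}p_{l,j}$ with $p_{l,j}\in P$. Thus $v$ is a nonnegative combination of points of $P$ with total weight at most $4\|v\|_2$. Hence $|\langle v,Ev\rangle|\le\frac{16}{32}\|v\|_2^2$. □

The third lemma supplies the correction. It takes the place of the construction in [5, Appendix].

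**Lemma 2.3.** *For every $y\in\mathbb R^m$ and $\tau>0$ there is $u\in\mathbb R^N$ with*

$$\|\Phi^\top(y-\Phi u)\|_\infty\le\tau,\qquad\|u\|_1\le\frac{\|y\|_2^2}{2\tau}.$$

*Proof.* Let $u$ minimize $\frac12\|y-\Phi u\|_2^2+\tau\|u\|_1$. The first inequality follows from the optimality condition. The second follows by comparing with the value at $0$. □

We now prove the deterministic estimate from which all the theorems follow.

**Proposition 2.1.** *Suppose that $\|\Phi^\top e\|_\infty\le\eta$ and that* (2.5) *holds. Let $b=\Phi(g+z)+e$, where $g$ is supported on a set $S$ with $W:=w(S)\le\beta\sqrt q/8$. Then every solution $\hat h$ of* (1.2)*, or of* (1.3) *with $\rho_*=\eta_*/\min\{1,\lambda\}$, satisfies*

$$\|\hat h-g\|_2\le32\eta W+3\sqrt{\Lambda/\beta}\,\|\Phi z\|_2+\frac{6\|z\|_w}{\beta\sqrt q}.$$

*Proof.* Put $v=\hat h-g$ and $y=\Phi z$. By the triangle and Cauchy–Schwarz inequalities,

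$$\|g+v\|_w-\|g\|_w\ge\|v\|_w-2\|v_S\|_w\ge\|v\|_w-2W\|v\|_2.\tag{2.6}$$

We show that both estimators satisfy

$$\beta\|v\|_w\le4W\|v\|_2+3\|z\|_w,\tag{2.7}$$

$$\|\Phi v\|_2^2\le16\eta W\|v\|_2+4(\Lambda/\beta)\|y\|_2^2.\tag{2.8}$$

*The Dantzig selector.* If $g+p$ is feasible, then $\|g+v\|_w\le\|g\|_w+\|p\|_w$, so (2.6) gives

$$\|v\|_w\le2W\|v\|_2+\|p\|_w.\tag{2.9}$$

The point $g+z$ is feasible, which proves (2.7).

Next take $u$ from Lemma 2.3 with $\tau=\beta\eta$. The point $g+u$ is feasible, because its residual is $e+(y-\Phi u)$. Also $\|u\|_w\le\Lambda\|y\|_2^2/(2\beta\eta)$. Since $\Phi v-y=(\Phi\hat h-b)+e$, we have $\|\Phi^\top(\Phi v-y)\|_\infty\le3\eta$. Hölder's inequality and (2.9) with $p=u$ give

$$\begin{aligned}\|\Phi v\|_2^2&\le2\langle\Phi v,\Phi v-y\rangle+\|y\|_2^2\\&\le6\eta\|v\|_1+\|y\|_2^2\le12\eta W\|v\|_2+(3\Lambda/\beta+1)\|y\|_2^2.\end{aligned}$$

This proves (2.8).

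*The Lasso.* Here the standard basic inequality suffices, as in [2]. The vector $v$ minimizes

$$p\mapsto\tfrac12\|\Phi p-y\|_2^2-\langle\Phi^\top e,p\rangle+\eta_*\|g+p\|_w.$$

Compare $v$ with any $p$, and use (2.6) and $\langle\Phi^\top e,v-p\rangle\le\eta(\|v\|_w+\|p\|_w)$. This gives

$$\tfrac12\|\Phi v-y\|_2^2+\beta\eta\|v\|_w\le\tfrac12\|\Phi p-y\|_2^2+3\eta\|p\|_w+4\eta W\|v\|_2.$$

The choice $p=z$ gives (2.7). The choice $p=0$ gives (2.8), since $\|\Phi v\|_2^2\le2\|\Phi v-y\|_2^2+2\|y\|_2^2$.

*Conclusion.* If $\|v\|_1>\sqrt q\|v\|_2$, then (2.7) and $4W\le\beta\sqrt q/2$ give $\|v\|_2\le6\|z\|_w/(\beta\sqrt q)$. Otherwise (2.5) and (2.8) give

$$\|v\|_2^2\le32\eta W\|v\|_2+8(\Lambda/\beta)\|y\|_2^2,$$

and hence $\|v\|_2\le32\eta W+3\sqrt{\Lambda/\beta}\,\|y\|_2$. □

### 2.2. Proof of Theorems 2.1 and 2.2

*Proof.* Put $c=\max\{c_1,c_2\}$ and

$$B=\lceil128c^2/\beta^2\rceil,\qquad q=Bk,\qquad K_1=10B/a,\qquad K_2=\tfrac12\min\{a,\beta^2/8\}.$$

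Since $N/k\ge2$, condition (2.1) gives $q\le m$, $K_2m\ge3$ and

$$2q\log(14N/q)\le10Bk\log(N/k)\le am.$$

Let $\mathcal E$ be the event that $\|\Phi^\top e\|_\infty\le\eta$ and (2.5) holds. By Lemmas 2.1 and 2.2, it fails with probability at most $1/\sqrt{\pi\log N}+10\exp(-2K_2m)$. So $\mathbb P(\mathcal E)$ is at least (2.2). We work on $\mathcal E$.

Let $J\supseteq\operatorname{supp}h_0$ consist of $s$ signal coordinates and $t$ corruption coordinates. The condition on $\lambda$ gives

$$w(J)^2=\max\{s+\lambda^2t,\ s/\lambda^2+t\}\le2c^2k\le\beta^2q/64.\tag{2.10}$$

Let $S$ be the set of coordinates in $J$ at which $|x_0(i)|>\sigma$ or $|\lambda f_0(j)|>\sigma$, respectively. Put $g=(h_0)_S$, $r=h_0-g$ and $W=w(S)$. The definition of $R$ gives

$$\eta^2W^2\le8\Lambda^2\sigma^2|S|\log N\le8\Lambda^2R\log N,\qquad\min\{1,\lambda\}^2\|r\|_2^2\le R.\tag{2.11}$$

Since $r$ is supported on $J$, (2.5) and (2.10) give $\|\Phi r\|_2^2\le\frac32\|r\|_2^2$ and $\|r\|_w\le\beta\sqrt q\|r\|_2/8$. Proposition 2.1 with $z=r$ yields

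$$\|\hat h-h_0\|_2\le\|\hat h-g\|_2+\|r\|_2\le32\eta W+6\sqrt{\Lambda/\beta}\,\|r\|_2.$$

Squaring and using (2.11), we obtain

$$\|\hat h-h_0\|_2^2\le\Lambda^2\big(2^{14}\log N+72\Lambda/\beta\big)R.\qquad\square$$

## 3. Oracle Inequalities for Approximately Sparse Signals

Now let $x_0$ and $f_0$ be arbitrary fixed vectors. Let $S_*$ index $s$ entries of $x_0$ of largest modulus, and let $T_*$ index $t$ entries of $f_0$ of largest modulus. Put

$$R_*=\sum_{i\in S_*}\min\{|x_0(i)|^2,\sigma^2\}+\|(x_0)_{S_*^c}\|_2^2+\sum_{j\in T_*}\min\{|\lambda f_0(j)|^2,\sigma^2\}+\|(f_0)_{T_*^c}\|_2^2.$$

**Theorem 3.1.** *Assume* (1.1) *and* (2.1)*. With probability at least* (2.2)*, every solution of* (1.2)*, or of* (1.3) *with $\rho_*=\eta_*/\min\{1,\lambda\}$, satisfies*

$$\|\hat x-x_0\|_2^2+\|\hat f-f_0\|_2^2\le C\Lambda^2\Big(\Lambda+\log N+\frac mk\Big)R_*.$$

**Remark 3.1.** Suppose that $k=\alpha m/(1+\log(N/m))$ with $\alpha\le1$. Then $k\log(N/k)\le\alpha(2+\log(1/\alpha))m$. For a small constant $\alpha$, the sample size condition therefore holds and $m/k=\mathcal O(\log N)$. This gives the bounds of [17, Theorems 3.1 and 3.2]. The value $\alpha=1$ printed there is too large (Example 4.4).

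*Proof of Theorem 3.1.* Let $J$ consist of the coordinates indexed by $S_*$ and $T_*$, and define $S,g,r,W$ as in Section 2.2. Then (2.10) holds, and (2.11) holds with $R_*$ in place of $R$.

The vector $r$ is fixed, so (2.4) gives $\|\Phi r\|_2^2\le\frac32\|r\|_2^2$ outside an event of probability at most $4\exp(-2am)$. Since $14\exp(-2K_2m)\le\exp(-K_2m)$, this bound and $\mathcal E$ hold together with probability at least (2.2).

Take $z=[0;\Phi r]$. Then $\Phi z=\Phi r$ and

$$\|z\|_w\le\max\{1,\lambda\}\sqrt m\,\|\Phi r\|_2\le\Lambda\sqrt{3mR_*/2}.$$

Since $\beta\sqrt q\ge8\sqrt{2k}$, Proposition 2.1 gives

$$\|\hat h-h_0\|_2\le32\eta W+6\sqrt{\Lambda/\beta}\,\|r\|_2+\Lambda\sqrt{mR_*/k}.$$

Square this inequality and use (2.11). □

## 4. Examples

These examples justify the qualifications in Section 1.3. In each of them $n=Dm$ for a fixed integer $D\ge1$, $m\to\infty$, and $\lambda=\sqrt{s/t}$.

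**Example 4.1 (the constant depends on $\lambda$).** Take $s=1$, $t=\lfloor\sqrt m\rfloor$ and $x_0=0$. Let $f_0\ne0$ be $t$-sparse with $\|f_0\|_2\le\min\{\sigma,\beta\eta/2\}$. On $\mathcal E$ the columns of $\Phi$ have norm less than $2$, so $\|\Phi^\top b\|_\infty\le\eta_*$. Thus $0$ solves the programs in both Theorem 2.1 and Theorem 2.2. Its squared error is $\|f_0\|_2^2=tR$, which forces $C_1\ge\lfloor\sqrt m\rfloor$.

**Example 4.2 (the order $\Lambda^2\log N$ is attained).** Fix any $K_1$, and fix $\lambda\ne1$ with $\Lambda^2$ an integer. Choose $\alpha\in(0,1/2)$, depending only on $K_1$ and $D$, so that every $k\le2\alpha m$ satisfies the sample size condition. Put $l=\lfloor\alpha m/\Lambda^2\rfloor$ and $\{s,t\}=\{l,\Lambda^2l\}$, ordered so that $\lambda=\sqrt{s/t}$.

Let $h_0$ equal $\eta\sqrt m$ on a set $S$ of $l$ coordinates in the block of weight $\Lambda$, and vanish elsewhere. Then $R\le m\sigma^2/\Lambda^2$. We claim that, with probability tending to one, every solution of (1.2) satisfies

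$$\|\hat h-h_0\|_2^2\ge c_0\Lambda^2R\log N,\tag{4.1}$$

where $c_0>0$ does not depend on $\lambda$ or $m$.

With probability tending to one, $\|\Phi^\top e\|_\infty\le\eta$ and the operator norm of $\Phi$ is at most $M=\sqrt D+3$ [15, Theorem 6.1].

We also use Gluskin's theorem, as stated in [8, Theorem 1.1]. There are absolute constants $c',C'>0$ such that, for $p\ge C'd$, a $p\times d$ standard Gaussian matrix $\Gamma$ satisfies

$$\|\Gamma\xi\|_\infty\ge c'\sqrt{\log(p/d)}\,\|\xi\|_2\quad\text{for all }\xi\in\mathbb R^d$$

with probability at least $1-2\exp(-c'\sqrt{pd})$.

For a small fixed $\epsilon>0$, take $p=\lceil m/2\rceil$, $d=\lceil\epsilon m\rceil$ and $L=c'\sqrt{\log(1/(3\epsilon))}$. Fix a set $J$ of $d$ coordinates. Apply the theorem first to $p$ columns of $A$ outside $J$, which are independent of the span of the columns of $\Phi$ in $J$. Apply it next to $p$ rows $j$ of $A$ with $n+j\notin J$. For all $\mu=[\mu_x;\mu_f]$ supported on $J$, we obtain

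$$\|A^\top\Phi\mu\|_\infty\ge\frac{L\|\Phi\mu\|_2}{\sqrt m},\qquad\max_{j:\,n+j\notin J}|(A\mu_x)(j)|\ge\frac{L\|\mu_x\|_2}{\sqrt m}.\tag{4.2}$$

The failure probability is at most $4\exp(-c'm\sqrt{\epsilon/2})$, and there are at most $(3N/d)^d$ sets $J$. So for small $\epsilon$, (4.2) holds for all $J$ with probability tending to one.

Suppose that $\|\hat h-h_0\|_2\le\beta\eta\sqrt{\epsilon m}/M^2$. Then $\hat h$ is positive on $S$. At an active constraint of (1.2), the corresponding entry of $\Phi^\top\Phi(\hat h-h_0)$ has modulus at least $\beta\eta$. Hence the active constraints lie in some set $J$ of size $d$.

By the optimality conditions, there is $\zeta=\Phi\mu$, with $\mu$ supported on $J$, such that $\Phi^\top\zeta$ is a subgradient of $\|\cdot\|_w$ at $\hat h$. Its entries on $S$ equal $\Lambda$, so for large $m$,

$$\|\zeta\|_2^2\ge\Lambda^2l/M^2\ge\alpha m/(2M^2).$$

Its entries on the block of weight $1$ have modulus at most $1$. There are two cases.

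- If $\lambda>1$, then $\|A^\top\zeta\|_\infty\le1$, and (4.2) gives $\|\zeta\|_2^2\le m/L^2$.
- If $\lambda<1$, then $\|\zeta\|_\infty\le1$. Since $\zeta(j)=(A\mu_x)(j)$ when $n+j\notin J$, (4.2) gives $\|\mu_x\|_2^2\le m/L^2$. Hence $\|\zeta\|_2^2\le d+M^2m/L^2$.

Both cases contradict the lower bound once $\epsilon$ is small in terms of $\alpha$ and $D$. Therefore $\|\hat h-h_0\|_2^2>\epsilon\beta^2\eta^2m/M^4$, which gives (4.1) with $c_0=2\epsilon\beta^2/M^4$.

**Example 4.3 (the Lasso parameter).** Take $\rho_*=\eta_*/\max\{1,\lambda\}$ and fixed $s,t$ with $\Lambda>\sqrt2\kappa$, for instance $s=1$ and $t=9$. Let $h_0=0$. Then $R=0$, so the oracle inequality would force $\hat h=0$.

But $0$ solves (1.3) only if $\|A^\top e\|_\infty\le\rho_*$ and $\|e\|_\infty\le\lambda\rho_*$. Both norms are $(1+o(1))\sigma\sqrt{2\log N}$ in probability. One of the two thresholds equals $(2\kappa/\Lambda)\sigma\sqrt{\log N}$, and $2\kappa/\Lambda<\sqrt2$. So the inequality fails with probability tending to one.

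**Example 4.4 (the sample size in Section 3).** Take $s+t=m/(1+\log(N/m))$ and $s=9t$, up to rounding. Let $f_0=0$, and let $x_0$ have exactly $s$ nonzero entries. For large $D$, the ratio $s/m$ exceeds the weak threshold for $\ell_1$ recovery, which is asymptotic to $1/(2\log D)$ [7, Theorem 1.4]. Thus, with probability bounded away from zero, some $x'$ satisfies $Ax'=Ax_0$ and $\|x'\|_1<\|x_0\|_1$.

On the event of Lemma 2.1, $[x';0]$ is feasible for (1.2). Hence $\|\hat x-x_0\|_1\ge\|x_0\|_1-\|x'\|_1$. This gap does not depend on $\sigma$, while $R_*\le s\sigma^2$. Fixing a large $m$ and letting $\sigma\to0$ rules out $\alpha=1$ in Remark 3.1.

## 5. Conclusions and Comments

The oracle inequalities of [17], with the qualifications above, all follow from Proposition 2.1. One takes $z=r$ for sparse signals and $z=[0;\Phi r]$ for approximately sparse signals. The feasibility obstacle for the Dantzig selector is removed by Lemma 2.3, which needs no assumption on the matrix.

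We have not optimized the numerical constants. We also make no optimality claim for the term $\Lambda^3$ in (2.3), which matters only when $\Lambda>\log N$.
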